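\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A Sharp Logarithmic Necessary Condition for Near Optimal Control of Nonlinear Forward-backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

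\begin{abstract}
We study near optimal controls of multidimensional nonlinear forward-backward stochastic differential equations with a nonconvex control domain. The diffusion depends on the control but not on $z$. The coefficients are Lipschitz, the data have bounded Lipschitz second derivatives, and the system is uniformly well posed, which is automatic in the decoupled case. We show that the expected approximate form of the global maximum principle is false: for every smooth non-affine generator $g(z)$ with bounded derivatives, there is a problem in which the minimum condition is violated by a fixed amount along a minimizing sequence. We then prove that, after an explicit cutoff of one term in the second order adjoint equation, every $\varepsilon$-optimal control satisfies the integral minimum condition with error $C/\log(1/\varepsilon)$. No cutoff gives a better order over this class of problems. For data affine in $z$ no cutoff is needed, and the error is $O(\varepsilon^\beta)$ for every $\beta<1/3$. This treats the nonlinear case left open by Zhang, Huang and Li.
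\end{abstract}

\section{Introduction}\label{sect:1}

Forward-backward stochastic differential equations (FBSDEs) describe control problems in which one state is prescribed at the initial time and another, such as a price or a recursive utility, at the terminal time. When the control domain is nonconvex and the control enters the diffusion, the maximum principle needs the second order adjoint equation of Peng \cite{P}. Its extension to generators that are nonlinear in the martingale integrand $z$ was open for a long time. Yong \cite{Y} and Wu \cite{W} approached it by treating $z$ as a control and the terminal condition as a constraint. Hu \cite{H} found a principle without unknown multipliers, and Hu, Ji and Xue \cite{HJX} extended it to a class of fully coupled systems.

These principles concern optimal controls, which often fail to exist on nonconvex domains. One therefore wants conditions that hold for \emph{every} control whose cost is within $\varepsilon$ of the infimum. For forward systems, Zhou \cite{Z} proved that such controls satisfy Peng's condition in integral form with error $O(\varepsilon^\beta)$ for all $\beta<1/3$. The endpoint $1/3$ was treated by Meng and Shen \cite{MS}, and it also follows from the estimates of Ji and Xu \cite{JX}.

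For FBSDEs, the near optimal maximum principles known to us assume at least one of three things. The diffusion is uncontrolled in Bahlali, Khelfallah and Mezerdi \cite{BKM}, Huang, Li and Wang \cite{HLW}, and Li and Wu \cite{LW}. The control domain is convex in Hui, Huang, Li and Wang \cite{HHLW} and Tang \cite{T}. The system is linear in Zhang, Huang and Li \cite{ZHL} and Khelfallah and Mezerdi \cite{KM}. The problem of a controlled diffusion was raised in \cite{HLW}, and its nonlinear case is left open in \cite[Remark 3]{ZHL}. The natural guess is that Hu's condition holds up to a power of $\varepsilon$.

We show that this guess is wrong, and we find a condition that replaces it. We work with well-posed Lipschitz systems whose diffusion does not contain $z$ and whose data have bounded Lipschitz second derivatives; see (H1) and (H2) below.
\begin{itemize}
\item Hu's condition can fail by a fixed amount along a minimizing sequence. This happens for a scalar backward equation with smooth, deterministic, time-independent data (Theorem \ref{thm:2}).
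\item If the Hessian in $z$ in the second order adjoint equation is multiplied by an explicit cutoff, then every $\varepsilon$-optimal control satisfies the condition with error $C/\log(1/\varepsilon)$ (Theorem \ref{thm:1}). The system may be coupled and of any dimension, and no multipliers appear.
\item The logarithmic order is optimal over this class, whatever cutoff is used (Theorem \ref{thm:3}).
\end{itemize}

The mechanism is as follows. A spike variation of length $R^{-2}$ moves the forward state by some $\xi$ of size $1/R$, and moves $z$ by approximately $K\xi$. The matrix process $K$ is square integrable uniformly in the control, but $|K|^2$ can concentrate on short time intervals. Where $|K|\ll R$, the second order expansion in $z$ is accurate. Where $|K|\gg R$, the true effect is negligible because the generator is Lipschitz, yet the usual adjoint equation still records the quadratic term. If that term is removed on $\{|K|>R\}$, the main error comes from the set where $|K|$ is comparable to $R$. These errors are summable over dyadic $R$. Near optimality gives information for $R\le\varepsilon^{-1/2}$, that is, on about $\log(1/\varepsilon)$ scales, and we average over them. Ekeland's principle is not used. Arguments based on it need continuity of the second order adjoint process in the control, uniformly over controls, and concentration destroys this.

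The linearization of the backward state and the shift of $z$ in the Hamiltonian come from \cite{H,HJX}. Spikes on the intervals of a uniform partition, with errors uniform in the control, are used for forward systems in \cite{JX}. Averaging truncations over scales is the classical logarithmic cutoff device of the calculus of variations.

Section \ref{sect:2} formulates the problem and Section \ref{sect:3} states the results. The examples in Section \ref{sect:4} prove Theorems \ref{thm:2} and \ref{thm:3}. Section \ref{sect:5} concludes, and the Appendix proves the necessary condition.

\section{Notation and preliminaries}\label{sect:2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ with augmented natural filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. A repeated index $j$ is summed from $1$ to $d$. We write $\theta=(x,y,z)$, where $x\in\R^n$, $y\in\R^m$ and $z=(z^1,\dots,z^d)\in\R^{md}$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$. For a process $V$ and a triple $\Theta=(X,Y,Z)$, put
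\[
V^*=\sup_t|V_t|,\qquad [V]=\Big(\int|V_t|^2\dd t\Big)^{1/2},\qquad \NN(\Theta)=X^*+Y^*+[Z],
\]
over the time interval under consideration. We say that $V\in\mathrm{BMO}$ if
$\|V\|_{\mathrm{BMO}}^2=\sup_\tau\|\E_\tau\int_\tau^1|V_t|^2\dd t\|_\infty$ is finite, where $\tau$ runs over stopping times.

\subsection{Formulation of the Problem and Basic Assumptions}

Let $\mathbb U$ be a nonempty Borel subset of a Euclidean space, and let $\Uad$ be the set of progressively measurable $\mathbb U$-valued processes. The state $\Theta=(X,Y,Z)$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
\mathrm dX_t&=b(t,\Theta_t,u_t)\dd t+\sigma^j(t,X_t,Y_t,u_t)\dd W^j_t,& X_0&=x_0,\\
-\mathrm dY_t&=f(t,\Theta_t,u_t)\dd t-Z^j_t\dd W^j_t,& Y_1&=\phi(X_1),
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^1l(t,\Theta_t,u_t)\dd t+h(X_1)\Big]+\gamma(Y_0).
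\end{equation}
All data are jointly measurable. The maps $b,\sigma,f,l$ may depend progressively on $\omega$, the maps $\phi,h$ may be $\F_1$-measurable, and $x_0,\gamma$ are deterministic. We fix a constant $L$ and assume the following.

\begin{enumerate}
\item[\textbf{(H1)}] The maps $b,\sigma,f,\phi,l,h,\gamma$ are $C^2$ in the state variables. Uniformly in $(t,\omega,u)$, their second derivatives are bounded by $L$ and $L$-Lipschitz, and their values at the origin are bounded by $L$. The first derivatives of $b,\sigma,f,\phi$, as well as $l_z$ and $x_0$, are bounded by $L$. The derivatives $l_x,l_y,h_x,\gamma_y$ are bounded by $L(1+|x|+|y|)$.
\item[\textbf{(H2)}] For every $u\in\Uad$, $t\in[0,1]$ and $\eta\in L^2(\F_t)$, the system on $[t,1]$ with $X_t=\eta$ has a unique adapted solution with $\NN(\Theta)\in L^2$. The map $G_t^u:\eta\mapsto Y_t$ is $L$-Lipschitz in $L^2$.
\end{enumerate}

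We call the system \emph{decoupled} if $b$ and $\sigma$ do not depend on $(y,z)$. In that case (H1) implies (H2) after enlarging $L$. In general (H2) is the usual requirement of a Lipschitz decoupling field \cite{MWZZ}. It holds, for instance, under the monotonicity conditions of \cite{PW}, imposed uniformly in $u$. The Lipschitz condition on second derivatives is the one used for forward systems in \cite{Z,JX}.

\begin{definition}
A control $u\in\Uad$ is \emph{$\varepsilon$-optimal} if $J(u)\le\inf_{\Uad}J+\varepsilon$.
\end{definition}

Outside Section \ref{sect:4}, constants $C$ depend only on $L,n,m,d$ and on the exponents in the estimate at hand. They never depend on the control.

\section{Main Result}\label{sect:3}

\subsection{Necessary Condition of Near Optimality}

Fix $u\in\Uad$ with state $\Theta$. Derivatives written without arguments are evaluated at $(t,\Theta_t,u_t)$. The sensitivity of $Y$ to $X$ is the $m\times n$ matrix process $N$ solving
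\begin{equation}\label{N}
-\mathrm dN=\big(f_\theta M+NA+\Lambda^jB^j\big)\dd t-\Lambda^j\dd W^j,\qquad N_1=\phi_x(X_1),
\end{equation}
where
\[
B^j=\sigma^j_x+\sigma^j_yN,\qquad K^j=NB^j+\Lambda^j,\qquad M\xi=(\xi,N\xi,K\xi),\qquad A=b_\theta M .
\]
Here $K\xi=(K^1\xi,\dots,K^d\xi)$. The Hamiltonian is
\[
H(t,\theta,v)=\la p_t,b(t,\theta,v)\ra+\la k^j_t,\sigma^j(t,x,y,v)\ra+\la\Gamma_t,f(t,\theta,v)\ra+l(t,\theta,v),
\]
where $(p,k,\Gamma)$ solves the first order adjoint equations
\begin{equation}\label{adj1}
\left\{\begin{aligned}
\mathrm d\Gamma&=H_y\dd t+H_{z^j}\dd W^j,&\Gamma_0&=\gamma_y(Y_0),\\
-\mathrm dp&=H_x\dd t-k^j\dd W^j,&p_1&=F_x(X_1),
\end{aligned}\right.
\qquad F(x):=h(x)+\la\Gamma_1,\phi(x)\ra .
\end{equation}
A \emph{cutoff} is a Borel function $\chi:[0,\infty)\to[0,1]$. It determines the matrix process
\[
S^\chi=M^\top H_{\theta\theta}M-\big(1-\chi(|K|)\big)K^\top H_{zz}K
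\]
and the second order adjoint process $(P,Q)=(P^\chi,Q^\chi)$, given by
\begin{equation}\label{adj2}
\left\{\begin{aligned}
-\mathrm dP&=\big(A^\top P+PA+B^{j\top}PB^j+B^{j\top}Q^j+Q^jB^j+S^\chi\big)\dd t-Q^j\dd W^j,\\
P_1&=F_{xx}(X_1).
\end{aligned}\right.
\end{equation}
Lemma \ref{lem:adj} shows that \eqref{N}--\eqref{adj2} are well posed. With $\delta\sigma=\sigma(t,X_t,Y_t,v)-\sigma(t,X_t,Y_t,u_t)$ and $N\delta\sigma=(N\delta\sigma^1,\dots,N\delta\sigma^d)$, define
\begin{align*}
\HH^\chi(t,v)={}&H(t,X_t,Y_t,Z_t+N_t\delta\sigma,v)-H(t,\Theta_t,u_t)-\la H_z,N_t\delta\sigma\ra
+\tfrac12\la P^\chi_t\delta\sigma^j,\delta\sigma^j\ra,\\
\G(u,\chi)={}&-\inf_{v\in\Uad}\E\int_0^1\HH^\chi(t,v_t)\dd t .
\end{align*}
Since $\HH^\chi(t,u_t)=0$, the \emph{gap} $\G(u,\chi)$ is nonnegative. For $\chi\equiv1$ nothing is cut off. For decoupled systems, $\G(u,1)=0$ is the minimum condition of Hu \cite{H}, with his adjoint processes contracted against $\Gamma$. Without a backward equation it is Peng's condition.

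\begin{theorem}\label{thm:1}
Assume (H1) and (H2). For $0<\varepsilon\le1/2$ let
\[
\chi_\varepsilon(s)=\Big(1-\frac{2\log^+s}{\log(1/\varepsilon)}\Big)^+ .
\]
There is $C=C(L,n,m,d)$ such that every $\varepsilon$-optimal control $u$ satisfies
\begin{equation}\label{main}
\E\int_0^1\HH^{\chi_\varepsilon}(t,v_t)\dd t\ge-\frac{C}{\log(1/\varepsilon)}\qquad\text{for all }v\in\Uad .
\end{equation}
\end{theorem}

The proof also gives conditions under which the cutoff can be dropped.

\begin{corollary}\label{cor}
Assume (H1) and (H2). Let $u$ be $\varepsilon$-optimal, $0<\varepsilon\le1/2$, and let $0<\beta<1/3$.
\begin{enumerate}
\item[(i)] If $b,f,l$ are affine in $z$, then $\G(u,1)\le C\varepsilon^\beta$.
\item[(ii)] If $H_{zz}\ge0$ along $u$, then $\G(u,1)\le C/\log(1/\varepsilon)$.
\item[(iii)] In general,
\[
\G(u,1)\le C\varepsilon^\beta+C\Big(\E\int_0^1|K_t|^2\min\{1,\varepsilon^{1/3}|K_t|\}\dd t\Big)^{1/2}.
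\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) gives the range of exponents of \cite{Z,ZHL} for coupled systems that are nonlinear in $(x,y)$. Part (ii) applies to a decoupled scalar recursive problem $J=Y_0$ with $f$ convex in $z$, since then $\Gamma>0$. By (iii), the usual condition holds asymptotically along any minimizing sequence for which $|K|^2$ is uniformly integrable on $[0,1]\times\Omega$. For an optimal control, letting $\varepsilon\to0$ in (iii) gives $\G(u,1)=0$.
\end{remark}

\begin{remark}
The test controls in \eqref{main} are arbitrary adapted processes. Hence, for $v\in\Uad$ and $a>0$, the set $\{\HH^{\chi_\varepsilon}(t,v_t)<-a\}$ has $\mathrm dt\otimes\mathrm d\mathbb P$-measure at most $C/(a\log(1/\varepsilon))$. To see this, replace $v$ by $u$ outside that set.
\end{remark}

\subsection{Sharpness of the Condition}

The cutoff cannot be omitted in general.

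\begin{theorem}\label{thm:2}
Let $g\in C^\infty(\R)$ be non-affine, with bounded derivatives of all positive orders. There is a decoupled problem satisfying (H1), with $m=d=1$ and $f=g(z)$, and a constant $c>0$, such that for every small $\varepsilon>0$ some $\varepsilon$-optimal control $u$ has
\[
\G(u,1)\ge c .
\]
In this problem $\mathbb U$ is finite, the data are deterministic, time-independent and smooth in the state, $b$ and $\sigma$ are affine functions of $u$ alone, and $l$ is affine in $z$. For $g(z)=1-\cos z$ one can take $l=0$.
\end{theorem}

Combined with Corollary \ref{cor}(i), this gives a dichotomy for such generators $g(z)$. The usual condition holds asymptotically along all minimizing sequences of all decoupled problems satisfying (H1) with $l$ affine in $z$ if and only if $g$ is affine.

The order in Theorem \ref{thm:1} cannot be improved either.

\begin{theorem}\label{thm:3}
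There are absolute constants $L,c>0$ for which (i) and (ii) below hold.
\begin{enumerate}
\item[(i)] For each $0<\varepsilon\le e^{-2}$ there is a decoupled problem with deterministic data, $n=m=4$ and $d=1$, satisfying (H1) and (H2) with constant $L$, and an $\varepsilon$-optimal control $u$ with
\[
\G(u,\chi)\ge\frac c{\log(1/\varepsilon)}\qquad\text{for every cutoff }\chi .
\]
\item[(ii)] The same lower bound, with the same $L$, is attained by recursive problems $J=Y_0$ with $n=m=d=1$, a fixed convex generator $g(z)$, and random terminal functions $\phi$.
\item[(iii)] For each $\eta\in(0,1]$ there is a single decoupled problem with deterministic data satisfying (H1) which has, for every $\varepsilon\in(0,1)$, an $\varepsilon$-optimal control with $\G(u,\chi)\ge\frac\eta{12}(\log(e/\varepsilon))^{-1-\eta}$ for every cutoff $\chi$.
\end{enumerate}
In all three cases $H_{zz}=0$ along the control. In particular, Corollary \ref{cor}(ii) is also sharp.
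\end{theorem}

\section{Examples}\label{sect:4}

In this section $d=1$, $x_0=0$, and superscripts on states and controls denote components. The coefficients $b,\sigma$ do not depend on the state, so $A=B=0$ and $K=\Lambda$.

\begin{example}[\textbf{Proof of Theorem \ref{thm:2}}]
Replacing $(Y,Z)$ by $(-Y,-Z)$ turns $g$ into $-g(-\,\cdot)$. We may therefore assume that $g''(z_1)=-c_0<0$ for some $z_1$. Put $L_g=\|g'\|_\infty$. Let $C_g\ge1$ be the constant in the standard estimate $\E[\zeta]^2\le C_g\E|\bar Y_1|^2$ for solutions $(\bar Y,\zeta)$ of backward equations whose generator is bounded by $L_g|\zeta|$. Set
\[
\delta=\frac{c_0}{40C_g},\qquad c_1=\frac{L_g^2}{\delta},\qquad g_z(\zeta)=g(z+\zeta)-g(z)-g'(z)\zeta .
\]
Let $z_0$ minimize $g(z)+\delta z^2$. Then $z_0\ne z_1$, because $g''(z_0)\ge-2\delta$. For all $\zeta$,
\begin{equation}\label{e1}
g_{z_0}(\zeta)\ge-\delta\zeta^2,\qquad g_{z_1}(\zeta)\ge-2L_g|\zeta|\ge-c_1-\delta\zeta^2 .
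\end{equation}

Take $\mathbb U=\{0,1\}\times\{-1,0,1\}\times\{z_0,z_1\}$, $f=g(z)$, and
\begin{gather*}
\mathrm dX^1=u^1\dd W,\qquad \mathrm dX^2=u^2\dd t,\qquad \mathrm dX^3=-g(u^3)\dd t+u^3\dd W,\\
\phi(x)=x^3+\sin x^1\sin x^2,\qquad h=-\phi,\qquad\gamma(y)=y,\\
l(z,u)=-g(u^3)-g'(u^3)(z-u^3)+c_1\one_{\{u^3=z_1\}}+C_g\delta\,u^1 .
\end{gather*}
Since $u^3$ takes two values, $g(u^3)$ is affine in $u^3$. The pair $\bar Y=Y-X^3$, $\zeta=Z-u^3$ solves the backward equation with generator $g(u^3+\zeta)-g(u^3)$ and terminal value $\sin X^1_1\sin X^2_1$. Hence $\E[\zeta]^2\le C_g\E\int_0^1u^1\dd t$. By \eqref{e1}, every control satisfies
\[
J(u)=\E\int_0^1\big(g_{u^3}(\zeta)+c_1\one_{\{u^3=z_1\}}+C_g\delta\,u^1\big)\dd t\ge0 .
\]

Let $0<\tau\le1/4$, $I=[\frac12-\tau,\frac12)$ and $V=W_{1/2}-W_{1/2-\tau}$. Consider the control
\[
u^1=0,\qquad u^2=\one_{[1/2,1]}\operatorname{sgn}V,\qquad u^3=z_1\one_I+z_0\one_{I^c}.
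\]
Then $X^1=0$, $Z=u^3$ and $J(u)=c_1\tau$, so $u$ is $c_1\tau$-optimal. Since $H_z=(\Gamma-1)g'(u^3)$, we have $\Gamma=1$, $F=0$, $p=0$ and $k=0$. Girsanov's theorem gives the first component of $N$:
\[
N^1_t=\sin\tfrac12\;\E_t\operatorname{sgn}\big(V+g'(z_1)|I\cap[t,1]|\big).
\]
For $t\le\frac12-\tau$ this is a constant $n_\tau$, and $n_\tau\to0$ as $\tau\to0$. The component $K^1$ vanishes outside $I$ and is independent of $\F_{1/2-\tau}$. By \eqref{N} and $\E N^1_1=0$,
\[
\sin\tfrac12\le\|N^1_1-n_\tau\|_2\le(1+L_g\sqrt\tau)\,\|[K^1]\|_2 .
\]
Thus $\E[K^1]^2\ge1/5$ for small $\tau$. With $\chi\equiv1$, equation \eqref{adj2} gives
\[
P^{11}_t=-c_0\,\E[K^1]^2\le-c_0/5,\qquad t\le\tfrac14 .
\]
Obtain $v$ from $u$ by setting its first component equal to $1$ on $[0,\frac14]$. On that interval, for small $\tau$,
\[
\HH^1(t,v_t)=g_{z_0}(n_\tau)+C_g\delta+\tfrac12P^{11}_t\le-c_0/20 .
\]
Therefore $\G(u,1)\ge c_0/80$.

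For $g(z)=1-\cos z$, take instead $z_0=0$, $z_1=\pi$ and $l=0$. Then $J=\E\int_0^1g(Z)\dd t\ge0$, and the same control has cost $2\tau$. Again $\Gamma=1$, now because $g'(0)=g'(\pi)=0$. The remaining computation holds with $c_0=1$ and without the term $C_g\delta$. \qed
\end{example}

The next two examples use a bounded martingale whose integrand has a prescribed size. Let $I_0=(\frac13,\frac23]$, and let $w:I_0\to(0,1]$ satisfy $\int_{I_0}\mathrm dt/w\le2$. Define
\[
\nu_t=\frac{2\,\one_{I_0}(t)}{\sqrt{w(t)}},\qquad r_t=\Big(1+\int_0^t\nu_s^2\dd s\Big)^{1/2},\qquad
\vartheta_t=\int_0^t\frac{\nu_s}{r_s}\dd W_s,\qquad\mu_t=r_te^{\mathrm i\vartheta_t}.
\]
Then $|\mu|\le3$, and It\^o's formula gives $\mathrm d\mu=\mathrm i\nu e^{\mathrm i\vartheta}\dd W$. We put $\Pi(s)=|\{t\in I_0:2w(t)\le s\}|$.

\begin{example}[\textbf{Proof of Theorem \ref{thm:3}(i) and (iii)}]\label{ex:2}
Identify $\mathbb C$ with $\R^2$. Fix a smooth $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Let $\mathbb A\subset[0,1]$ be a closed interval, possibly a point, and let $h_0$ be smooth. Take $\mathbb U=\{0,1\}\times\mathbb A\times\{u\in\mathbb C:|u|\le9\}$ and
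\begin{gather*}
\mathrm dX^1=\one_{[0,1/3]}u^1\dd W,\qquad \mathrm dX^2=u^2\dd t,\qquad \mathrm dX^3=\one_{(2/3,1]}u^3\dd t,\\
f=0,\qquad\phi(x)=(x^3,\;x^3\sin x^1)\in\mathbb C^2,\qquad\gamma=0,\\
h(x)=h_0(x^2)-x^2(\sin x^1)^2,\qquad
l(t,z)=\one_{I_0}(t)\big\{1-\psi(w(t)|z^1|^2)+\psi(|z^2|^2)\big\}.
\end{gather*}
Every control gives $X^2_1\in\mathbb A$ and $|X^3_1|\le3$. We multiply $\phi$ and $h$ by a fixed smooth compactly supported function of $(x^2,x^3)$ that equals $1$ near $[0,1]\times\{|x^3|\le3\}$. Since $w\le1$, (H1) then holds with a constant independent of $w$ and $\mathbb A$.

For any control, $Z^2=Z^1\sin X^1_1$ on $I_0$. Put $s=(\sin X^1_1)^2$. If $2w(t)\le s$, then either $w(t)|Z^1_t|^2\le1$ or $|Z^2_t|^2\ge2$, and in both cases $l\ge1$. Hence
\begin{equation}\label{e2}
J(u)\ge\E\big[\Pi(s)+h_0(X^2_1)-X^2_1s\big].
\end{equation}

For $a\in\mathbb A$ let $u_a=(0,\,a,\,3\mu_{2/3}\one_{(2/3,1]})$. Its state has $Y=(\mu,0)$, with $w|Z^1|^2=4$ on $I_0$ and $Z^2=0$. So $l$ vanishes near the trajectory, and $J(u_a)=h_0(a)$. Along $u_a$ we have $\Gamma=0$, $k=0$, $H_{\theta\theta}=0$ and $P^{11}=-2a$, for every cutoff. Changing the first component of the control to $1$ on $[0,\frac13]$ gives
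\begin{equation}\label{e3}
\G(u_a,\chi)\ge a/3 .
\end{equation}

For (i), let $\lambda=\log(1/\varepsilon)\ge2$ and
\begin{equation}\label{w}
w(t)=\min\{1,\ \varepsilon+\lambda(t-\tfrac13)\}.
\end{equation}
Then $\int\mathrm dt/w\le4/3$, and $\Pi(s)=(s/2-\varepsilon)^+/\lambda$ for $s\in[0,1]$. Take $a=1/(2\lambda)$, $\mathbb A=\{a\}$ and $h_0=0$. By \eqref{e2}, $\inf J\ge-\varepsilon$, while $J(u_a)=0$. Now (i) follows from \eqref{e3}.

For (iii), let $\delta=\eta/4$ and $\alpha(s)=\delta(\log(e/s))^{-1-\eta}$. Define $w(\frac13+s\alpha(s))=s/2$ for $0<s\le1$, and $w=1/2$ on the rest of $I_0$. Then
\[
\Pi(s)\ge s\alpha(s),\qquad
\int_{I_0}\frac{\mathrm dt}w\le\frac23+\int_0^1\frac2s\dd(s\alpha(s))=\frac23+2\delta+\frac{2\delta}\eta\le2 .
\]
Take $\mathbb A=[0,\delta]$. Let $h_0(a)=\exp(1-(\delta/a)^{1/(1+\eta)})$ for $a>0$, and $h_0(a)=0$ for $a\le0$. This smooth function inverts $\alpha$. Considering $a\le\alpha(s)$ and $a>\alpha(s)$ separately, we get $as\le s\alpha(s)+h_0(a)$ on $\mathbb A\times[0,1]$. So $J\ge0$ by \eqref{e2}. The control $u_{\alpha(\varepsilon)}$ has cost $\varepsilon$, and \eqref{e3} proves (iii). \qed
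\end{example}

\begin{example}[\textbf{Proof of Theorem \ref{thm:3}(ii)}]
Fix a smooth convex $g$, with bounded derivatives of positive order, such that $g=0$ on $[-1,1]$ and $g(z)\ge1$ for $|z|\ge2$. Then $0\le g(z)\le Cz^2$. Take $w$ as in \eqref{w}, and let $V=\operatorname{Im}\mu_1=\int_0^1\nu\cos\vartheta\dd W$. This variable is bounded by $3$ and independent of $\F_{1/3}$.

For $|s|\le1$, let $(y,z)$ solve the backward equation with generator $g$ and terminal value $sV$. Since $\int\nu^2\dd t\le8$, the standard stability estimate gives
\[
\E[z-s\nu\cos\vartheta]^2\le C\,\E\Big(\int_0^1g(s\nu\cos\vartheta)\dd t\Big)^2\le C_0s^4,
\]
with $C_0$ independent of $\varepsilon$. As $\vartheta_t$ is a centred Gaussian variable, $\E\cos^2\vartheta_t\ge\frac12$, and so $\mathbb P(|\cos\vartheta_t|\ge\frac12)\ge\frac13$. Also $|s|\nu_t\ge6$ when $w(t)\le s^2/9$. Chebyshev's inequality yields
\[
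y_{1/3}=\E\int_{1/3}^1g(z_t)\dd t\ge\tfrac13\Pi(2s^2/9)-C_0s^4\ge as^2-\varepsilon-C_0s^4,\qquad a:=\frac1{27\lambda}.
\]

Now take $\mathbb U=\{0,1\}$, $\mathrm dX=\one_{[0,1/3]}u\dd W$, $f=g(z)$, $J=Y_0$ and
\[
\phi(x)=V\sin x-a\sin^2x+C_0\sin^4x .
\]
Conditioning on $\F_{1/3}$, with $s=\sin X_{1/3}$, gives $Y_{1/3}\ge-\varepsilon$ for every control. Since $g\ge0$, it follows that $J\ge-\varepsilon$. The control $u=0$ has $\Theta=0$, so it is $\varepsilon$-optimal. Along it $\Gamma=1$, $H_{\theta\theta}=0$ and $P=-2a$, while $N=k=0$ on $[0,\frac13]$. Testing with $v=\one_{[0,1/3]}$ gives $\G(0,\chi)\ge a/3$. \qed
\end{example}

\section{Concluding Remarks}\label{sect:5}

Under (H1) and (H2), the dependence on $z$ decides which necessary condition near optimal controls satisfy. For data affine in $z$ the usual condition holds with a polynomial error. For general data it can fail, and the truncated condition holds with an error whose best uniform order is $1/\log(1/\varepsilon)$.

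We have not treated diffusions that depend on $z$. Also, the examples for Theorem \ref{thm:3} use either a running cost that is not uniformly Lipschitz in time or a random terminal function. We leave open whether the truncated condition has a better order for deterministic time-independent data. By Theorem \ref{thm:2}, the untruncated condition fails even for such data.

\appendix
\section*{Appendix}
\section{The Proof of Theorem \ref{thm:1} and Corollary \ref{cor}}

Assume (H1) and (H2), and fix $u\in\Uad$. The symbol $\Xi$ denotes a random variable, changing from line to line, with $\Xi\ge1$ and $\|\Xi\|_r\le C_r$ for all finite $r$. We begin with estimates for the state and the adjoint processes.

\begin{lemma}\label{lem:state}
Let $r\ge2$. Then $\|\NN(\Theta)\|_r\le C$. If $u'=u$ outside an interval $I$ of length $\rho$, its state satisfies $\|\NN(\Theta'-\Theta)\|_r\le C\sqrt\rho$. If $\Theta'$ is the solution for $u$ on $[t,1]$ starting from $X_t+e$, with $e\in\R^n$, then $\|\NN(\Theta'-\Theta)\|_r\le C|e|$.
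\end{lemma}

\begin{proof}
Solutions can be pasted along sets of $\F_t$. Uniqueness in (H2) therefore gives the pointwise bound $|G_t^{u'}(\eta)-G_t^{u'}(\eta')|\le L|\eta-\eta'|$ a.s., for every control $u'$.

Let $\Theta'$ solve the system for $u'$ on $[t,1]$. Let $\Theta^\circ$, with $\NN(\Theta^\circ)\in L^r$, solve it up to additive errors $e_b,e_\sigma,e_f,e_\phi$ in the four coefficients. We claim that
\begin{equation}\label{stab}
\|\NN(\Theta'-\Theta^\circ)\|_r\le C\big(\|X'_t-X^\circ_t\|_r+E\big),\qquad
E=\Big\||e_\phi|+[e_\sigma]+\int(|e_b|+|e_f|)\dd s\Big\|_r .
\end{equation}
Put $E_s=\|G^{u'}_s(X^\circ_s)-Y^\circ_s\|_r$, so that $E_1\le E$. Consider an interval $[a,a']$ with $E_{a'}<\infty$, an initial value $\eta\in L^r(\F_a)$, and the terminal map $G^{u'}_{a'}$. Since $\sigma$ does not contain $z$, the usual Picard map is a contraction in both $L^2$ and $L^r$ when $a'-a\le1/C$. Its fixed point is the restriction of the solution $\Theta^{a,\eta}$ in (H2). The standard forward and backward estimates give, on $[a,a']$,
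\[
\|\NN(\Theta^{a,\eta}-\Theta^\circ)\|_r\le C\big(\|\eta-X^\circ_a\|_r+E_{a'}+E\big).
\]
Divide $[t,1]$ into at most $C$ such intervals. Backward induction with $\eta=X^\circ_a$ gives $E_a\le CE$ at every division point. Forward induction with $\eta=X'_a$ then gives \eqref{stab}.

The first assertion follows with $\Theta^\circ=0$, and the others with $\Theta^\circ=\Theta$. For the second one, use $\int_I|Z|\dd t\le\sqrt\rho\,[Z]$ to get $E\le C\sqrt\rho$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\alpha,\beta^j$ be square matrix processes with $\|\alpha\|_{\mathrm{BMO}}\le C$ and $|\beta^j|\le C$. Let $2\le r<r'$. If the right sides below are finite, the equations
\[
\mathrm d\xi=(\alpha\xi+a)\dd t+(\beta^j\xi+c^j)\dd W^j,\qquad
-\mathrm d\eta=(\alpha^\top\eta+\beta^{j\top}\zeta^j+a)\dd t-\zeta^j\dd W^j
\]
have unique square integrable solutions, and
\[
\|\xi^*\|_r\le C\Big\||\xi_0|+\int|a|\dd t+[c]\Big\|_{r'},\qquad
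\|\eta^*+[\zeta]\|_r\le C\Big\||\eta_1|+\int|a|\dd t\Big\|_{r'} .
\]
The fundamental matrix $\Phi$ of the forward equation satisfies $\Phi^*+(\Phi^{-1})^*\le\Xi$.
\end{lemma}

\begin{proof}
The energy inequality $\E[\alpha]^{2i}\le i!\,\|\alpha\|_{\mathrm{BMO}}^{2i}$, $i\ge1$ (see \cite{K}), gives $\exp\int|\alpha|\dd t\le\Xi$. The squared norms of $\exp(-\int_0^t|\alpha|\dd s)\Phi_t^{\pm1}$ have drift at most $C$ times their value, and diffusion coefficient bounded by $C$ times their value. Their suprema thus have all moments, which proves the last assertion. The solutions are
\[
\xi_t=\Phi_t\Big(\xi_0+\int_0^t\Phi^{-1}\big((a-\beta^jc^j)\dd s+c^j\dd W^j\big)\Big),\qquad
\eta_t=(\Phi_t^{-1})^\top\E_t\Big[\Phi_1^\top\eta_1+\int_t^1\Phi^\top a\dd s\Big],
\]
with $\zeta$ given by martingale representation. The inequalities of H\"older, Doob and Burkholder--Davis--Gundy (BDG) bound $\xi^*$ and $\eta^*$ in every $L^{r''}$ with $r''<r'$. It\^o's formula gives
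\[
[\zeta]^2\le C(\eta^*)^2\Big(1+\int|\alpha|\dd t\Big)+C\eta^*\int|a|\dd t+C\Big|\int\la\eta,\zeta^j\ra\dd W^j\Big| .
\]
After localization, the BDG and H\"older inequalities give the bound for $[\zeta]$.
\end{proof}

\begin{lemma}\label{lem:hat}
Suppose that $(N,\Lambda)$ solves \eqref{N} on $[a,1]$, with $|N|+\|\Lambda\|_{\mathrm{BMO}}\le C$. Let $u'=u$ outside an interval $I\subset[a,1]$ of length $\rho\ge0$, and let $\Theta'$ solve the system for $u'$ on $[a,1]$. Write $\Delta\Theta=\Theta'-\Theta$, and suppose that $D=\NN(\Delta\Theta)$ has all moments. Evaluate $\delta\sigma$ at $v=u'_t$, so that it vanishes outside $I$, and put
\[
\hat Y=\Delta Y-N\Delta X,\qquad\hat Z=\Delta Z-K\Delta X-N\delta\sigma .
\]
Then, for $2\le r<r'$,
\[
\|\hat Y^*+[\hat Z]\|_r\le C\|\mathcal E\|_{r'},\qquad
\mathcal E=\Xi\Big(D^2+\sqrt\rho\,D+\int_I(1+|Z|+|\Lambda|)\dd t\Big).
\]
\end{lemma}

\begin{proof}
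Let $\Delta b=b(t,\Theta',u')-b(t,\Theta,u)$, and similarly for $\sigma$ and $f$. Define $e_b,e_\sigma,e_f$ by
\begin{equation}\label{rem}
\begin{aligned}
\Delta b&=A\Delta X+b_y\hat Y+b_z\hat Z+e_b,\\
\Delta\sigma^j&=B^j\Delta X+\sigma^j_y\hat Y+\delta\sigma^j+e^j_\sigma,\\
\Delta f&=f_\theta M\Delta X+f_y\hat Y+f_z\hat Z+e_f .
\end{aligned}
\end{equation}
We have $|\delta\sigma|\le C\one_I(1+|X|+|Y|)$. Taylor's formula outside $I$ and the Lipschitz bounds on $I$ give
\[
|e_b|+|e_f|\le C|\Delta\Theta|^2+C\one_I(1+|\Theta|+|\Delta\Theta|),\qquad|e_\sigma|\le CD^2+C\one_ID .
\]
Consequently
\begin{equation}\label{rem2}
[e_\sigma]+\int\big(|e_b|+|e_f|+(1+|\Lambda|)(|e_\sigma|+|\delta\sigma|)\big)\dd t\le\mathcal E .
\end{equation}
Set $\zeta^j=\hat Z^j-N\sigma^j_y\hat Y-Ne^j_\sigma$. By \eqref{N} and It\^o's formula, the terms linear in $\Delta X$ cancel, and
\[
-\mathrm d\hat Y=\big\{(f_y+Nb_y+\Lambda^j\sigma^j_y)\hat Y+(f_z+Nb_z)\hat Z+e_f+Ne_b+\Lambda^j(e^j_\sigma+\delta\sigma^j)\big\}\dd t-\zeta^j\dd W^j .
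\]
Also $|\hat Y_1|\le CD^2$. Express $\hat Z$ through $\zeta$ and apply Lemma \ref{lem:lin}.
\end{proof}

\begin{lemma}\label{lem:adj}
Equation \eqref{N} has a unique solution with $N$ bounded and $\Lambda\in\mathrm{BMO}$, and $|N|+\|\Lambda\|_{\mathrm{BMO}}\le C$. Equations \eqref{adj1} and \eqref{adj2} have unique solutions with all moments finite. Uniformly in the cutoff,
\[
\big\|\Gamma^*+p^*+[k]+P^*+[Q]\big\|_r\le C_r\qquad(r<\infty).
\]
Moreover, with $\Xi$ independent of the cutoffs $\chi,\chi'$,
\begin{equation}\label{compare}
|\G(u,\chi)-\G(u,\chi')|\le\E\Big[\Xi\int_0^1|\chi-\chi'|(|K|)\,|K|^2\dd t\Big].
\end{equation}
If $H_{zz}\ge0$ along $u$, then $\G(u,1)\le\G(u,\chi)$.
\end{lemma}

\begin{proof}
The generator of \eqref{N} is polynomial in $N$ and affine in $\Lambda$, with bounded coefficients. On an interval of length $\delta$, the Picard map therefore has Lipschitz constant $O(\sqrt\delta)$ on each ball for the norm $\|N^*\|_\infty+\|\Lambda\|_{\mathrm{BMO}}$. If the terminal value has operator norm at most $L$ and $\delta\le1/C$, it is a contraction of a ball of radius $C$.

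Suppose that a solution has been constructed on $[a,1]$. Apply Lemma \ref{lem:hat} with $I$ empty and $X'_a=X_a+e$. By Lemma \ref{lem:state},
\[
\|G^u_a(X_a+e)-G^u_a(X_a)-N_ae\|_2\le C|e|^2 .
\]
This determines $N_a$ and shows that its operator norm is at most $L$. We can thus continue with the same step $\delta$, and we reach time $0$ in at most $C$ steps. In particular $K$ and $A$ are bounded in BMO, and $B^j$ is bounded.

In \eqref{adj1} substitute
\[
p=N^\top\Gamma+\bar p,\qquad k^j=\Lambda^{j\top}\Gamma+N^\top H_{z^j}+\bar k^j .
\]
This is explicit because $H_z$ does not contain $k$. By \eqref{N}, the backward equation becomes
\[
-\mathrm d\bar p=(A^\top\bar p+B^{j\top}\bar k^j+M^\top l_\theta)\dd t-\bar k^j\dd W^j,\qquad\bar p_1=h_x(X_1).
\]
The equation for $\Gamma$ becomes a linear forward equation. Its drift matrix is bounded by $C(1+|\Lambda|)$ and its diffusion matrices are bounded. Lemma \ref{lem:lin} solves these two equations in turn. It also solves \eqref{adj2}, since $|S^\chi|\le\Xi(1+|K|^2)+C|k|$. By uniqueness, $P$ and $Q^j$ are symmetric.

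From now on $\Phi$ is the fundamental matrix for $(A,B^j)$. It\^o's formula gives
\[
\Phi_t^\top P^\chi_t\Phi_t=\E_t\Big[\Phi_1^\top P_1\Phi_1+\int_t^1\Phi^\top S^\chi\Phi\dd s\Big].
\]
The last two assertions follow, because $S^\chi-S^{\chi'}=(\chi-\chi')(|K|)K^\top H_{zz}K$ and $|\Phi^{-1}\delta\sigma|+|H_{zz}|\le\Xi$ uniformly in $v$.
\end{proof}

The main estimate concerns a single scale. Put
\[
\chi^R=\one_{[0,R]},\qquad\Psi_R(s)=\min\{s^3/R,\ Rs\}\le s^2 .
\]

\begin{proposition}\label{prop}
Let $u$ be $\varepsilon$-optimal and $0<\kappa<1$. There is a variable $\Xi$, independent of $R$, such that for all integers $R\ge1$
\begin{equation}\label{scale}
\G(u,\chi^R)\le\varepsilon R^2+CR^{-\kappa}+\E\Big[\Xi\int_0^1\Psi_R(|K_t|)\dd t\Big].
\end{equation}
If $b,f,l$ are affine in $z$, the last term can be omitted.
\end{proposition}

\begin{proof}
Fix $v\in\Uad$ and put $\rho=R^{-2}$. For $i=1,\dots,R^2$, let $I=I_i=[(i-1)\rho,i\rho)$, and let $u'$ equal $v$ on $I$ and $u$ elsewhere. We use the notation of Lemma \ref{lem:hat}, and write $S,P,Q,\HH$ for the objects belonging to $\chi^R$.

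Regard $i$ as an independent uniform random index, and let $\bar\E$ be the joint expectation. In this proof norms refer to $\bar\E$. The estimates of Lemmas \ref{lem:lin} and \ref{lem:hat} remain valid for these norms by Jensen's inequality. We use two abbreviations, both uniform in $u,v,R$:
\begin{itemize}
\item $V=O(\rho^a)$ means that $\|V\|_r\le C_r\rho^a$ for all finite $r$;
\item $V=\tilde O(\rho^a)$ means that for each $\eta>0$ there is $r>2$ with $\|V\|_r\le C\rho^{a-\eta}$.
\end{itemize}
H\"older's inequality gives $O(\rho^a)\tilde O(\rho^{a'})=\tilde O(\rho^{a+a'})$. We call $V$ \emph{negligible} if $\bar\E|V|\le C_\eta\rho^{3/2-\eta}$ for all $\eta>0$.

Suppose that a process $V$ does not depend on $i$ and that $[V]=O(1)$. For $r\ge2$ we have $\bar\E[\one_IV]^r\le\rho\,\E[V]^r$. Hence
\begin{equation}\label{avg}
[\one_IV]=\tilde O(\rho^{1/2}),\qquad\int_I|V|\dd t=\tilde O(\rho).
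\end{equation}

\medskip\noindent\textbf{Step 1 (Expansion of the state).}
Let $\xi_t=\Phi_t\int_0^t\Phi^{-1}\delta\sigma^j\dd W^j$. Then $\xi^*=O(\rho^{1/2})$ and
\[
\mathrm d\xi=(A\xi+B^j\delta\sigma^j)\dd t+(B^j\xi+\delta\sigma^j)\dd W^j .
\]
Lemma \ref{lem:state} gives $D=O(\rho^{1/2})$. By \eqref{avg} and Lemma \ref{lem:hat}, both $\mathcal E$ and $\hat Y^*+[\hat Z]$ are $\tilde O(\rho)$. By \eqref{rem}, the process $\tilde X=\Delta X-\xi$ starts at $0$ and solves
\[
\mathrm d\tilde X=(A\tilde X+b_y\hat Y+b_z\hat Z+e_b-B^j\delta\sigma^j)\dd t+(B^j\tilde X+\sigma^j_y\hat Y+e^j_\sigma)\dd W^j .
\]
So $\tilde X^*=\tilde O(\rho)$ by \eqref{rem2} and Lemma \ref{lem:lin}. With $\tilde\Theta=(\tilde X,\tilde Y,\tilde Z)=M\tilde X+(0,\hat Y,\hat Z)$, we obtain
\begin{equation}\label{exp}
\Delta\Theta=M\xi+(0,0,N\delta\sigma)+\tilde\Theta,\qquad\NN(\tilde\Theta)=\tilde O(\rho).
\end{equation}

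\medskip\noindent\textbf{Step 2 (Expansion of the cost).}
It\^o's formula for $\la p,\Delta X\ra-\la\Gamma,\Delta Y\ra$ gives, for each $i$, the exact identity
\begin{equation}\label{exact}
\begin{aligned}
J(u')-J(u)={}&\E\int_0^1\big\{H(t,\Theta',u')-H(t,\Theta,u)-\la H_\theta,\Delta\Theta\ra\big\}\dd t\\
&+\E\big[F(X'_1)-F(X_1)-\la F_x(X_1),\Delta X_1\ra\big]\\
&+\gamma(Y'_0)-\gamma(Y_0)-\la\gamma_y(Y_0),\Delta Y_0\ra .
\end{aligned}
\end{equation}
The last line is bounded by $C|\hat Y_0|^2$, which is negligible. The bracket in the second line differs from $\frac12\la P_1\xi_1,\xi_1\ra$ by at most $\Xi(D^3+(D+\xi^*)\tilde X^*)$, which is also negligible.

On $I$, by \eqref{exp} and the bounds on first derivatives, the integrand differs from $\HH(t,v_t)-\frac12\la P\delta\sigma^j,\delta\sigma^j\ra$ by at most
\[
(\Xi+C|k|+CD)D+\Xi\big(|K|\xi^*+|\tilde Z|\big).
\]
Its integral over $I$ is $\tilde O(\rho^{3/2})$, by \eqref{avg} and $\int_I|\tilde Z|\dd t\le\sqrt\rho\,[\tilde Z]$.

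Outside $I$ the integrand is $\mathcal R_t(\Delta\Theta)$, where
\[
\mathcal R_t(V)=H(t,\Theta_t+V,u_t)-H(t,\Theta_t,u_t)-\la H_\theta,V\ra .
\]
Write $H=H^0+\la k^j,\sigma^j\ra$. Uniformly in the state variables, $H^0_z$ and $H^0_{\theta\theta}$ are bounded by $\Xi$, and $H^0_{\theta\theta}$ is $\Xi$-Lipschitz. Hence, outside $I$,
\[
|\mathcal R_t(\Delta\Theta)-\mathcal R_t(M\xi)|\le\Xi(|\Delta\Theta|+|M\xi|)|\tilde\Theta|+C|k|(D+\xi^*)(|\tilde X|+|\tilde Y|).
\]
By the Cauchy--Schwarz inequality, the time integral of the right side is $\tilde O(\rho^{3/2})$.

Next, It\^o's formula and \eqref{adj2} give
\[
\E\Big[\la P_1\xi_1,\xi_1\ra+\int_0^1\la S\xi,\xi\ra\dd t\Big]
=\E\int_I\big\{\la P\delta\sigma^j,\delta\sigma^j\ra+2\la(PB^j+B^{j\top}P+Q^j)\delta\sigma^j,\xi\ra\big\}\dd t .
\]
By \eqref{avg}, the integral of the last term is negligible. So is
\[
\int_I|\la S\xi,\xi\ra|\dd t\le(\xi^*)^2\Big(\Xi\,[\one_I(1+|K|)]^2+C\int_I|k|\dd t\Big).
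\]
Averaging \eqref{exact} over $i$ and using $J(u')-J(u)\ge-\varepsilon$, we arrive at
\begin{equation}\label{mid}
-\varepsilon\le\rho\,\E\int_0^1\HH(t,v_t)\dd t+C\rho R^{-\kappa}
+\bar\E\int_0^1\big|\mathcal R_t(M\xi)-\tfrac12\la S\xi,\xi\ra\big|\dd t .
\end{equation}

\medskip\noindent\textbf{Step 3 (The truncated Taylor remainder).}
We claim that
\begin{equation}\label{key}
\big|\mathcal R_t(M\xi)-\tfrac12\la S\xi,\xi\ra\big|
\le\rho\,\Xi\big(1+(R\xi^*)^3\big)\Big(\frac{1+|k|}R+\Psi_R(|K|)\Big),
\end{equation}
where one can take $\Xi=C(1+p^*+\Gamma^*)$. The part $\la k^j,\sigma^j\ra$ of $H$ does not contain $z$, so it contributes at most $C|k||\xi|^3$. For $H^0$ there are two cases.

If $|K|\le R$, nothing is cut off. Taylor's formula bounds the contribution by $\Xi(1+|K|^3)|\xi|^3$.

If $|K|>R$, we estimate the two terms separately. Setting the $z$-component of $M\xi$ to zero changes the $H^0$ part of $\mathcal R_t(M\xi)$ by at most $\Xi|K||\xi|$, since $H^0_z$ is bounded. What remains is at most $\Xi|\xi|^2$. The $H^0$ part of $\la S\xi,\xi\ra$ is at most $\Xi(1+|K|)|\xi|^2$, because the term quadratic in $K$ has been removed. As $|K|>R\ge1$, the total is at most
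\[
\Xi|K|(|\xi|+|\xi|^2)\le\rho\,\Xi\,R|K|\big(R\xi^*+(R\xi^*)^2\big).
\]
This proves \eqref{key}.

Suppose that $b,f,l$ are affine in $z$. The bounds in (H1) on the derivatives in $(x,y)$ are uniform in $z$, so the coefficients of $z$ do not depend on $(x,y)$. Then $\mathcal R_t(V)$ does not depend on the $z$-component of $V$, and \eqref{key} holds without $\Psi_R$.

\medskip\noindent\textbf{Step 4 (Averaging the weight).}
Since $R\xi^*=O(1)$, the term $(1+|k|)/R$ in \eqref{key} contributes at most $C\rho/R$ to \eqref{mid}. For the other term we need a weight that does not depend on $R$. We have $(R\xi^*)^3\le(\Phi^*)^3w_i$, where
\[
w_i=\Big(R\sup_{t\in I_i}\Big|\int_{(i-1)\rho}^t\Phi^{-1}\delta\sigma^j\dd W^j\Big|\Big)^3
\]
is $\F_{i\rho}$-measurable. Put $V=(\Phi^{-1})^*(1+X^*+Y^*)$. The BDG inequality and its conditional form give
\[
\E w_i^2\le C,\qquad\E_{(i-1)\rho}w_i\le C\sup_t\E_tV^3\le\Xi .
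\]
The variables $w_i-\E_{(i-1)\rho}w_i$ are orthogonal. Therefore
\[
\rho\sum_iw_i\le\Xi+V_R,\qquad\E V_R^2\le C\rho,
\]
with $\Xi$ independent of $R$ and $v$. The process $K$ does not depend on $i$, and $\Psi_R(|K|)\le|K|^2$. It follows that the last term of \eqref{mid} is at most
\[
\rho\,\E\Big[\Xi\int_0^1\Psi_R(|K|)\dd t\Big]+C\rho/R .
\]
Divide \eqref{mid} by $\rho$ and take the infimum over $v$. This proves \eqref{scale}, and also its affine version.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\lambda=\log_4(1/\varepsilon)$ and $n_0=\lceil\lambda\rceil$. Summing separately over $2^\ell\ge s$ and $2^\ell<s$ gives
\[
\sum_{\ell\ge0}\Psi_{2^\ell}(s)\le4s^2 .
\]
Sum \eqref{scale}, with $\kappa=1/2$, over $R=2^\ell$ for $0\le\ell<n_0$. Since $\varepsilon4^{n_0}\le4$,
\[
\sum_{\ell=0}^{n_0-1}\G(u,\chi^{2^\ell})\le C+4\,\E\big(\Xi[K]^2\big)\le C .
\]
The process $P^\chi$ is affine in $\chi$, so $\G(u,\cdot)$ is convex. The cutoff $\bar\chi=n_0^{-1}\sum_{\ell<n_0}\chi^{2^\ell}$ therefore satisfies $\G(u,\bar\chi)\le C/n_0$. With $x=\log_2^+s$, we have
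\[
\bar\chi(s)=\big(1-\lceil x\rceil/n_0\big)^+,\qquad\chi_\varepsilon(s)=(1-x/\lambda)^+ .
\]
Each of these differs from $(1-x/n_0)^+$ by at most $1/n_0$. Now \eqref{compare} gives $\G(u,\chi_\varepsilon)\le C/n_0$, which is \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $R=\lceil\varepsilon^{-1/3}\rceil$ and $\kappa=3\beta$. In case (i) the cutoff has no effect, and the affine version of Proposition \ref{prop} gives the result. Part (ii) follows from Theorem \ref{thm:1} and the last assertion of Lemma \ref{lem:adj}.

For (iii), put $V=\int_0^1|K|^2\min\{1,\varepsilon^{1/3}|K|\}\dd t$. We have
\[
\Psi_R(s)+s^2\one_{\{s>R\}}\le2s^2\min\{1,s/R\}.
\]
Thus \eqref{scale} and \eqref{compare} give $\G(u,1)\le C\varepsilon^\beta+\E(\Xi V)$. Finally,
\[
\E(\Xi V)\le\big(\E(\Xi^2[K]^2)\big)^{1/2}(\E V)^{1/2}\le C(\E V)^{1/2}.\qedhere
\]
\end{proof}

\end{document}
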